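# Private Synthetic Data without Divergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojkovic and Loh generate differentially private synthetic data by reweighting a sample from a private density estimate. We give a short proof of their main theorem, on perturbed histograms, that imports only Hoeffding's inequality. The key observation is that, with high probability, the perturbed histogram is at least one third of the empirical distribution, so a sample from it contains a resample of the true data. The proof also reduces the number of sampled points from linear to logarithmic in the number of test functions. The unspecified exponent in the theorem can be taken to depend on the privacy parameter alone, and we show that some dependence on this parameter is necessary. We also apply the argument to continuous distributions.

## I. Introduction

A private synthetic dataset can be analyzed any number of times at no further cost in privacy. One simple way to produce it, due to Boedihardjo, Strohmer, and Vershynin [2], is to sample points from a reference distribution $\mu$ and reweight them to match noisy statistics of the data. Bojkovic and Loh [1] proposed to learn $\mu$ privately from the data themselves. Their main theorem treats the perturbed histogram of Wasserman and Zhou [3], and a companion theorem treats a private kernel density estimator [4].

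The proof in [1] shows that $\mu$ is close to the population distribution in Rényi divergence. It combines an $\ell_1$ concentration theorem, a perturbation analysis of the normalized histogram, a reverse Pinsker inequality, and a weak triangle inequality for Rényi divergences. It then invokes the accuracy theorem of [2], which rests on an analysis of normalized importance weights.

We replace all of these steps by the one-sided bound $\mu\ge P_X/3$, where $P_X$ is the empirical distribution. This bound holds as soon as no count is perturbed by more than half its value, and it makes each draw from $\mu$ a draw from $P_X$ with probability $1/3$. One binomial calculation handles both points. Section III states the resulting guarantee and recovers the theorem of [1] with its stated privacy, accuracy, and probability. Section IV treats continuous data.

The closest earlier result to our reweighting step (Lemma A.1) is that of Liu et al. [5, Proposition 4.3]. They show, using importance weights and Bernstein's inequality, that a public sample of logarithmic size can be reweighted accurately when the density ratio is bounded. Fuentes et al. [6] analyze a related method in terms of Rényi divergence. Splitting a dominating distribution into a mixture is the classical idea behind rejection sampling, and it underlies the coupling lemmas of smoothed online learning [7], [8]. The privacy argument and the comparison inequality (7) follow [2]. Our contribution is to obtain domination directly from the noisy counts, which removes the need to estimate any distance between $\mu$ and the population.

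**Notation:** We write $P_V$ for the empirical distribution of a dataset $V$, and $\rho(f)=\int f\,d\rho$. For a signed measure, or a vector indexed by a class $\mathcal F$, we put $\|\rho\|=\max_{f\in\mathcal F}|\rho(f)|$. A $\mathrm{Lap}(s)$ variable $\omega$ is symmetric with $\mathbb P(|\omega|>u)=e^{-u/s}$ for $u\ge0$.

## II. Background

Throughout, $\mathcal F$ is a finite class of functions $\Omega\to[-1,1]$, and

$$\epsilon>0,\qquad \delta\in(0,\tfrac12],\qquad \gamma\in(0,\tfrac14),\qquad \ell=\log\frac{|\mathcal F|}{\gamma}>1,\qquad \sigma=\frac{\delta}{\ell}.$$

**Definition II.1 (Privacy).** A mechanism is $\epsilon$-differentially private if replacing one input record multiplies the probability of any output event by at most $e^\epsilon$.

**Definition II.2 (Accuracy).** A dataset $Y$ is $\delta$-accurate for $X$ if $\|P_Y-P_X\|\le\delta$.

> **Algorithm 1** [2]. The inputs are $X\in\Omega^n$ and a distribution $\mu$.
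>
> 1. Form $\Omega^*=\{z_1,\dots,z_m\}$ from $m$ independent draws from $\mu$.
> 2. Draw independent $\lambda(f)\sim\mathrm{Lap}(\sigma)$ for $f\in\mathcal F$.
> 3. Let $h^*$ minimize $\|g-P_X-\lambda\|$ over distributions $g$ on $\Omega^*$, breaking ties without further access to $X$.
> 4. Return a dataset $Y$ of $k$ independent draws from $h^*$.

In the discrete setting, $\Omega=\{0,\dots,t-1\}^p$ has $N\ge2$ elements. Let $n_x$ be the number of occurrences of $x$ in $X$. The *perturbed histogram* [3] is

$$\mu(x)=\frac{(n_x+\omega_x)_+}{\sum_{y}(n_y+\omega_y)_+},\qquad \omega_x\overset{\text{i.i.d.}}{\sim}\mathrm{Lap}(b),\qquad b=\frac2\epsilon. \tag{1}$$

If the denominator vanishes, we take $\mu$ to be uniform. The following is the statement to be proved.

**Theorem II.1 (Theorem III.1 of Bojkovic and Loh [1]).** *Let the records of $X$ be i.i.d. from $\nu$, with $\tau_1=\min_x\nu(x)>0$ and $\tau_2=\max_x\nu(x)$. Assume that*

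$$n\ge\max\left\{\frac{2|\mathcal F|\ell}{\epsilon\delta},\ \ \frac{8}{\tau_1^2}\Big(N+2\log\frac1\gamma\Big),\ \ \frac{\delta}{\log(|\mathcal F|/\delta)}\cdot\frac{8N(1+\tau_2N)\log N}{\tau_1\gamma}\right\}, \tag{2}$$

*that $\min\{n,k\}\ge\ell/\delta^2$, and that $m\ge 2K|\mathcal F|/(\delta^2\gamma)$, where*

$$K^2=\left(1+C_1\sqrt{\frac{2\log(1/\gamma)}{n}}+C_1\sqrt{\frac Nn}\right)\left(1+\frac{C_2\delta N(1+\tau_2N)\log N}{\gamma n\log(|\mathcal F|/\delta)}\right).$$

*With $\mu$ given by (1), Algorithm 1 is $2\epsilon$-differentially private, and its output is $8\delta$-accurate with probability at least $1-3\gamma-e^{-cn}$.*

**Remark 1.** The positive constants $C_1,C_2,c$ are not specified in [1]. The proof there treats the histogram noise as having scale $\sigma$, rather than $2/\epsilon$, and the factor $\delta/\log(|\mathcal F|/\delta)$ in (2) stands for that scale. The distinction matters: Appendix B-C shows that the statement is false if all three constants are required to be independent of $\epsilon$. We prove it with the hypotheses as printed, and also with the noise scale corrected.

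## III. Sampling from a private histogram

We prove an explicit guarantee from which Theorem II.1 follows by arithmetic.

**Theorem III.1.** *Let the records of $X$ be i.i.d. from $\nu$, with $\tau_1=\min_x\nu(x)$, and assume that*

$$n\ge\frac{2|\mathcal F|\ell}{\epsilon\delta},\qquad k\ge\frac{\ell}{\delta^2},\qquad m\ge\frac{3\ell}{\delta^2}.$$

*With $\mu$ given by (1), Algorithm 1 is $2\epsilon$-differentially private, and its output is $8\delta$-accurate with probability at least $1-2\gamma-q$, where*

$$q=N\exp\left(-\frac{n\tau_1}{1+2b}\right).$$

**Corollary III.1.1.** *Theorem II.1 holds for every choice of $C_1,C_2\ge0$, with $c=(\epsilon^3/10)^4$. Moreover, the term $e^{-cn}$ may be deleted in either of the following cases:*

- *(a) $\epsilon\ge\tau_1$, which holds whenever $\epsilon\ge1/|\Omega|$;*
- *(b) the factor $\delta/\log(|\mathcal F|/\delta)$ in (2) is replaced by the actual noise scale $b=2/\epsilon$.*

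Both proofs are in Appendix B.

**Remark 2.** The constant $c$ is needed only when $\epsilon<1/|\Omega|$. Even then, $c=\epsilon^2/10$ works for $n\ge10/\epsilon^3$. The smaller value in the corollary serves only to absorb the remaining $n$, for which it makes the printed bound trivial. In that range one should use Theorem III.1 directly.

**Remark 3.** Step 3 of Algorithm 1 is a linear program in at most $m$ weights. Theorem III.1 needs $m$ of order $\delta^{-2}\log(|\mathcal F|/\gamma)$, whereas Theorem II.1 asks for order $\delta^{-2}|\mathcal F|/\gamma$. For Boolean marginals of fixed degree $d$, with $\delta$ and $\gamma$ fixed, this is $O(\log p)$ weights in place of order $p^d$.

## IV. Sampling on a continuous domain

The companion result [1, Theorem IV.1] concerns $\Omega=[0,1]^p$ and applies the Bernstein mechanism [4] to a Gaussian kernel density estimator. Its statement leaves open the order of the mechanism, the cover size, and the conversion of the output into a density. We use order one, as the proof in [1] does, allow any fixed cover size $r\ge1$, and normalize the positive part.

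Explicitly, let $v$ range over the $M=(r+1)^p$ points of $\{0,\frac1r,\dots,1\}^p$, and set

$$W_v=\sum_{i=1}^n e^{-|x_i-v|^2/(2h^2)},\qquad B_v(y)=\prod_{j=1}^p\binom{r}{rv_j}y_j^{rv_j}(1-y_j)^{r-rv_j}.$$

We omit the kernel's normalizing factor, since it cancels. On the cube, the kernel sum has sensitivity $s=1-e^{-p/(2h^2)}$. The reference density is

$$\mu\propto\Big(\sum_v(W_v+\omega_v)B_v\Big)_+,\qquad \omega_v\overset{\text{i.i.d.}}{\sim}\mathrm{Lap}(Ms/\epsilon), \tag{3}$$

again taken uniform if the right side vanishes. This is the noise scale of [4]; the version in [1] omits the exponent $p$ in $M$.

**Theorem IV.1.** *Let the records of $X$ be i.i.d. from an $L$-Lipschitz density $\nu$ with $\tau=\inf\nu>0$. There are constants $C'=C'(p,r,\tau,\epsilon)$ and $C_1'=C_1'(p,\tau,L)$ for which the following holds. Take $h=C'(\log n/n)^{1/p}$ and assume that*

$$n\ge\frac{2|\mathcal F|\ell}{\epsilon\delta},\qquad \min\{n,k\}\ge\frac\ell{\delta^2},\qquad m\ge\frac{2(1+C_1'\tau)|\mathcal F|}{\delta^2\gamma}.$$

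*With $\mu$ given by (3), Algorithm 1 is $2\epsilon$-differentially private, and its output is $8\delta$-accurate with probability at least $1-\gamma-1/n$.*

The proof is in Appendix C.

**Remark 4.** Under the stated conventions, this is [1, Theorem IV.1] with one lower bound on $n$ removed. We do not claim that $C'$ and $C_1'$, which are unspecified in [1], can be taken absolute.

## V. Conclusion

For reweighting to succeed, it is enough that the reference distribution contain a fixed fraction of the target. For a perturbed histogram this can be checked one cell at a time, which gives a short proof of the theorem of Bojkovic and Loh and a smaller linear program. Our bound, like theirs, needs enough data to populate every cell. It would be interesting to find private estimators that dominate structured high-dimensional distributions with far fewer records.

## References

[1] N. Bojkovic and P.-L. Loh, "Differentially private synthetic data with private density estimation," arXiv:2405.04554, 2024.

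[2] M. Boedihardjo, T. Strohmer, and R. Vershynin, "Privacy of synthetic data: A statistical framework," *IEEE Trans. Inf. Theory*, vol. 69, no. 1, pp. 520–527, 2023.

[3] L. Wasserman and S. Zhou, "A statistical framework for differential privacy," *J. Amer. Statist. Assoc.*, vol. 105, no. 489, pp. 375–389, 2010.

[4] F. Aldà and B. I. P. Rubinstein, "The Bernstein mechanism: Function release under differential privacy," in *Proc. AAAI*, 2017.

[5] T. Liu, G. Vietri, T. Steinke, J. Ullman, and Z. S. Wu, "Leveraging public data for practical private query release," arXiv:2102.08598, 2021.

[6] M. Fuentes, B. Mullins, C. Ferrando, C. Musco, and D. Sheldon, "PRIME: A modular approach for private synthetic data," arXiv:2612.02183, 2026.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," arXiv:2102.08446, 2021.

[8] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin, "Smoothed online learning is as easy as statistical learning," arXiv:2202.04690, 2022.

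[9] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Auxiliary results

If $V$ consists of $j\ge1$ independent draws from $\pi$, then Hoeffding's inequality [9, Theorem 2.2.6] and a union bound give

$$\mathbb P(\|P_V-\pi\|>u)\le2|\mathcal F|e^{-ju^2/2}. \tag{4}$$

If $T\sim\mathrm{Bin}(j,\theta)$ and $a>0$, then, because $e^{1/a}\ge1+1/a$,

$$\mathbb E\,e^{-T/a}=\big(1-\theta(1-e^{-1/a})\big)^j\le\exp\left(-\frac{j\theta}{1+a}\right). \tag{5}$$

**Lemma A.1.** *Let $\mu$ and $\pi$ be distributions with $\mu\ge\theta\pi$, where $0<\theta<1$, and let $u>0$. Let $\Omega^*$ consist of $m$ independent draws from $\mu$. Some distribution $g$ on $\Omega^*$ satisfies $\|g-\pi\|\le u$, except with probability at most*

$$2|\mathcal F|\exp\left(-\frac{m\theta u^2}{2+u^2}\right).$$

*Proof.* Generate each point by tossing a coin with heads probability $\theta$, then sampling from $\pi$ on heads and from $(\mu-\theta\pi)/(1-\theta)$ on tails. Let $T\sim\mathrm{Bin}(m,\theta)$ count the heads, and let $g$ be the empirical distribution of the corresponding points. Given the coins, (4) bounds the failure probability by $2|\mathcal F|e^{-Tu^2/2}$. This also holds for $T=0$, when the bound exceeds one. Take expectations and apply (5) with $a=2/u^2$. ∎

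## Appendix B. Discrete case

### A. Proof of Theorem III.1

*1) Privacy.* Shifting a vector of independent $\mathrm{Lap}(a)$ variables by an amount $\Delta$ in $\ell_1$ changes its density by a factor of at most $e^{\Delta/a}$. Replacing one record shifts $(n_x)_x$ by at most $2=\epsilon b$, and shifts $(P_X(f))_f$ by at most $2|\mathcal F|/n\le\epsilon\sigma$. The joint density of the two noisy vectors therefore changes by a factor of at most $e^{2\epsilon}$. The output depends on $X$ only through these vectors, so it is $2\epsilon$-differentially private.

*2) Lower bound on $\mu$.* Since $n_x\sim\mathrm{Bin}(n,\nu(x))$, inequality (5) gives

$$\mathbb P(|\omega_x|>n_x/2)=\mathbb E\,e^{-n_x/(2b)}\le\exp\left(-\frac{n\tau_1}{1+2b}\right).$$

Hence, with probability at least $1-q$, every noisy count lies in $[n_x/2,\,3n_x/2]$. On this event,

$$\mu(x)\ge\frac{n_x/2}{3n/2}=\frac13P_X(x)\qquad\text{for all }x. \tag{6}$$

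*3) Upper bound on the error.* Condition on any $X$ and $\mu$ satisfying (6). For every distribution $g$ on $\Omega^*$, the minimality of $h^*$ gives

$$\begin{aligned}\|P_Y-P_X\|&\le\|P_Y-h^*\|+\|h^*-P_X-\lambda\|+\|\lambda\|\\&\le\|P_Y-h^*\|+\|g-P_X\|+2\|\lambda\|.\end{aligned} \tag{7}$$

We bound the three terms, noting that $2|\mathcal F|e^{-2\ell}\le2\gamma^2\le\gamma/2$.

- By (4), applied given $h^*$, we have $\|P_Y-h^*\|\le2\delta$ except with probability $\gamma/2$.
- Apply Lemma A.1 with $\pi=P_X$, $\theta=1/3$, and $u=4\delta\le2$. Here $m\theta u^2/(2+u^2)\ge16\ell/6\ge2\ell$, so some $g$ has $\|g-P_X\|\le4\delta$ except with probability $\gamma/2$.
- We have $\|\lambda\|\le\delta$ except with probability $|\mathcal F|e^{-\delta/\sigma}=\gamma$.

The error is then at most $2\delta+4\delta+2\delta=8\delta$, and the total failure probability is at most $2\gamma+q$. ∎

### B. Proof of Corollary III.1.1

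Since $K\ge1$, we have $m\ge2e^\ell/\delta^2\ge3\ell/\delta^2$, so Theorem III.1 applies. It remains to bound $q$. The second condition in (2) gives $n\tau_1^2\ge8\log(N/\gamma)$.

In case (a), $1+2b\le5/\tau_1$, so $q\le Ne^{-n\tau_1^2/5}\le\gamma$.

In case (b), the modified third condition gives $n\tau_1\ge4bN/\gamma\ge4b\log(N/\gamma)$. Averaging this with $n\tau_1\ge2\log(N/\gamma)$ gives $n\tau_1\ge(1+2b)\log(N/\gamma)$, so again $q\le\gamma$.

Finally, assume (2) as printed and $\epsilon<\tau_1$. Then $N<1/\epsilon$ and $1+2b\le5/\epsilon$. For $n\ge10/\epsilon^3$,

$$q\le\exp\left(\frac1\epsilon-\frac{n\epsilon^2}{5}\right)\le e^{-n\epsilon^2/10}\le e^{-cn}.$$

For $n<10/\epsilon^3$, we have $c\le n^{-4}$. The third and first conditions in (2) give

$$n\gamma\ge\frac{\delta}{\log(|\mathcal F|/\delta)}\ge\left(\frac{\delta}{|\mathcal F|}\right)^2\ge n^{-2}.$$

Thus $1-e^{-cn}\le cn\le n^{-3}\le\gamma$, and the claimed probability bound holds trivially. ∎

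### C. Dependence of the constants on $\epsilon$

This example justifies Remark 1 and is not used in any proof. Suppose Theorem II.1 held with constants $C_1,C_2,c$ independent of $\epsilon$ and $n$. Take

$$\delta=\tfrac1{20},\quad\gamma=\tfrac1{10},\quad k=1000,\quad m=8001,\quad\epsilon=\tfrac{100}n,\quad\mathcal F=\{\mathbf 1_{\{x_0\}}\}.$$

Let $\nu$ put mass $1/2$ on $x_0$ and spread the rest evenly. For each fixed $N$ we have $K\to1$ as $n\to\infty$, and all the hypotheses hold for large $n$.

The variables $\xi_x=\omega_x/n$ are i.i.d. $\mathrm{Lap}(1/50)$ for every $n$, and

$$\mu(x_0)\le R_N:=\min\left\{1,\ \frac{1+|\xi_{x_0}|}{\sum_{x\ne x_0}(\xi_x)_+}\right\}.$$

By the law of large numbers and bounded convergence, $\mathbb ER_N\to0$. Fix $N$ with $m\,\mathbb ER_N\le1/2$. For every $n$, the set $\Omega^*$ then misses $x_0$ with probability at least $1/2$. When it does, the error equals $P_X(x_0)$, which tends in probability to $1/2>8\delta$. The success probability therefore has upper limit at most $1/2$, whereas $1-3\gamma-e^{-cn}\to7/10$. This is a contradiction.

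## Appendix C. Continuous case

### Proof of Theorem IV.1

*1) Privacy.* Replacing one record shifts $(W_v)_v$ by at most $Ms$ in $\ell_1$, so the argument of Appendix B-A applies.

*2) Lower bound on $\mu$.* We have $\tau\le\nu\le\Lambda:=1+L\sqrt p$. Put $w_v=\mathbb EW_v$ and

$$\kappa=\Big(\int_0^1e^{-u^2/(2h^2)}du\Big)^p\ge e^{-p/2}\min\{h,1\}^p.$$

Moving the center of the Gaussian from $0$ to any point of $[0,1]$ multiplies the one-dimensional integral by a factor between $1$ and $2$. Hence

$$n\kappa\tau\le w_v\le2^pn\kappa\Lambda. \tag{8}$$

Take $C'\ge1$. If $h\le1$, use $s\le1$ and $nh^p\ge C'\log n$. If $h>1$, use $s\le p/h$ and $nh\ge C'\log n$. In both cases,

$$\frac{w_v}{s}\ge\frac{\tau e^{-p/2}}{p}\,C'\log n. \tag{9}$$

The summands of $W_v$ lie in $[1-s,1]\subset[0,1]$, so each is within $s$ of its mean, and $\operatorname{Var}W_v\le sw_v$. Bernstein's inequality [9, Theorem 2.8.4] then gives

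$$\mathbb P(|W_v-w_v|>u)\le2\exp\left(-\frac{u^2/2}{sw_v+su/3}\right).$$

Taking $u=w_v/4$ and adding the Laplace tail, we obtain

$$\mathbb P\big(|W_v+\omega_v-w_v|>w_v/2\big)\le2e^{-w_v/(48s)}+e^{-\epsilon w_v/(4Ms)}.$$

By (9) and $n\ge2$, this is at most $1/(Mn)$ once $C'$ is large enough in terms of $(p,r,\tau,\epsilon)$.

So, with probability at least $1-1/n$, every coefficient in (3) lies in $[w_v/2,\,3w_v/2]$. The $B_v$ are nonnegative and sum to one. By (8), the polynomial in (3) then takes values in $[n\kappa\tau/2,\ 3\cdot2^pn\kappa\Lambda/2]$, and therefore

$$\mu\ge\frac{\tau}{3\cdot2^p\Lambda}\ge\theta\nu,\qquad\text{where }\theta=\frac{\tau}{3\cdot2^p\Lambda^2}.$$

*3) Upper bound on the error.* Set $C_1'=201/(\theta\tau)$, so that $m\theta\ge603\,\ell/\delta^2$. By (7),

$$\|P_Y-P_X\|\le\|P_Y-h^*\|+\|P_X-\nu\|+\|g-\nu\|+2\|\lambda\|.$$

By (4), each of the first two terms is at most $\sqrt6\,\delta$ except with probability $2|\mathcal F|e^{-3\ell}\le\gamma/8$. Given $\mu\ge\theta\nu$, Lemma A.1 supplies $g$ with $\|g-\nu\|\le\delta/10$, with the same bound on the failure probability. Finally, $\|\lambda\|\le3\delta/2$ except with probability $|\mathcal F|e^{-3\ell/2}\le\gamma/2$.

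Since $2\sqrt6+\frac1{10}+3<8$, the output is $8\delta$-accurate with probability at least $1-\gamma-1/n$. ∎
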